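# Undecidability of Two-Clock Almost Non-Zeno Weighted Timed Games with Urgency, Concurrency or Chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a two-clock almost non-Zeno weighted timed game is computable, provided that the game is turn-based and has neither urgent locations nor random transitions. We show that none of these three provisos can be dropped. With two clocks and non-negative weights, the Value and Existence Problems are undecidable for turn-based games with a single urgent location of the maximiser, and for concurrent games, even if every cycle has weight 0. They are undecidable for the expected weight in games with a single random branching, even if every cycle has weight at least 1. In the plain turn-based model, one weighted location on the cycles suffices to make it undecidable whether the value is strictly below a threshold. The proofs show that an instantaneous choice of the clock to be reset lets two clocks solve equations over sets of real numbers.

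## 1 Introduction

Timed automata [2] equip a finite control with real-valued clocks. In a *weighted timed game* (WTG) [1, 4], two players operate such an automaton, and both delays and transitions have a price. Min wants to reach a goal cheaply, and Max opposes her. The *Value Problem* asks whether the infimum of the costs that Min can guarantee is at most a given threshold. The *Existence Problem* asks whether one of her strategies meets the threshold.

With one clock the value is computable [6, 13]. With two clocks, undecidability was first obtained using negative weights [7], and recently using non-negative weights only [9].

Conditions on cycles give another route to decidability. If every cycle costs at least 1, the game is *strictly non-Zeno*, and its value is computable for any number of clocks [4]. If cycles of cost 0 are also allowed, the game is *almost non-Zeno*. The value can then be approximated [5, 8], but the Value Problem is undecidable with three clocks [5]. Vialard [14] proved that it is decidable with two, and this was extended to arbitrary weights in [9].

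These two-clock theorems concern turn-based games in which a player may always wait for as long as the guards allow. Three common modelling features lie outside that setting.

- *Urgent locations*, in which time cannot pass. The one-clock results [6, 13] allow them.
- *Concurrency*, where the environment may pre-empt the controller. This is the model of [4].
- *Random transitions*, as in turn-based probabilistic timed games [11].

Urgency is usually simulated by an extra clock, which is not an option at the border between two and three clocks. We determine what happens to the two-clock theorem under each feature.

| Model | Strictly non-Zeno | Almost non-Zeno | Unrestricted |
|---|---|---|---|
| Turn-based | Decidable [4] | Decidable [14] | Undecidable [9] |
| With urgent locations | Decidable [4] | **Undecidable** | Undecidable |
| Concurrent | Decidable [4] | **Undecidable** | Undecidable |
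| With random transitions | **Undecidable** | **Undecidable** | Undecidable |

*Figure 1. The Value Problem for two clocks and non-negative weights. Bold entries are proved here.*

### Contributions

A *fork* is a location in which no time passes, and whose four transitions reset the four subsets of the two clocks.

**Theorem 1.** *The Value Problem and the Existence Problem are undecidable for each of the following classes of games with two clocks, location rates in $\{0,1\}$ and transition weights in $\mathbb N$:*

*(a) turn-based games in which every cycle has weight 0 and the only urgent location is a fork of Max;*

*(b) concurrent games in which every cycle has weight 0;*

*(c) turn-based games with a single random fork, under expected weight, in which every cycle has weight at least 1 and the goal is reached almost surely under all strategies.*

The same construction shows that, in the model of [14] itself, the hypothesis on cycles cannot be waived at even one location.

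**Theorem 2.** *Given an integer $c$, it is undecidable whether the value is strictly less than $c$, and whether it equals $c$, for each of the following classes of turn-based two-clock games with non-negative weights:*

*(a) games in which every cycle has weight 0 and the only urgent location is a fork of Min;*

*(b) games without urgent locations in which all locations and transitions lying on cycles have weight 0, except for one location.*

Earlier reductions store a counter machine configuration in a clock, and let Max check from both sides that Min updates it correctly. With two clocks, a reset erases the old value. Without a reset, non-negative rates let Max check only that Min has waited long enough. In [9] the missing information is kept in the weight accumulated along cycles, which our hypotheses rule out.

We use a different mechanism. When Min waits, she writes the clock difference $s$ as $u-v$. By choosing which clock to reset, Max continues the game with either $u$ or $v$. Winning sets therefore combine by *Minkowski difference*.

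Jeż and Okhotin [10] showed that equations over sets of natural numbers can compute, by adding a set of digit patterns and filtering the result. We adapt their idea to subsets of $[0,1]$. The remaining difficulty is to produce infinitely many digit positions from finitely many rational constants. We do this with one-sided tests in Section 4, and with value functions that are exact parabolas in Section 5. Taking the clock difference as the state comes from [14], paying an affine function by cycling the clocks comes from [3], and discouraging delays by rates comes from [9].

Our games are not time-bounded, so the results say nothing about the time-bounded setting of [15]. For the classes of Theorem 2 we do not settle the question with a non-strict threshold.

## 2 Definitions

The clocks are $x$ and $y$, and a **valuation** is a pair $(x,y)\in\mathbb R_{\ge0}^2$. A **guard** is a conjunction of comparisons between a clock and a natural number.

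**Definition 3.** A **turn-based WTG** has finitely many locations, each with an owner (Min or Max) and a **rate** in $\mathbb N$. Some are **goals**. It has finitely many transitions, each with a source, a target, a guard, a set of clocks to reset and a **weight** in $\mathbb N$.

The owner of the current location chooses a delay $\delta\ge0$ and a transition whose guard holds once both clocks have advanced by $\delta$. The resets are then applied. The move costs $\delta$ times the rate of the location, plus the weight of the transition. In an **urgent** location, $\delta$ must be 0. The weight of a play is its total cost if it reaches a goal, and $+\infty$ otherwise.

Strategies may depend on the whole history. The **value** $\mathsf{Val}$ of a configuration is the infimum, over strategies of Min, of the supremum, over strategies of Max, of the weight of the play. It satisfies the usual *optimality equation*: it is the infimum (at a location of Min) or the supremum (at a location of Max) of the cost of a move plus the value of the resulting configuration.

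The value of a game is taken at an initial location with valuation $(0,0)$. Given $c\in\mathbb Q$, the **Value Problem** asks whether it is at most $c$. The **Existence Problem** asks whether some strategy of Min guarantees weight at most $c$.

**Definition 4.** In a **concurrent** WTG, locations have no owner, and each transition is either controllable or uncontrollable. Min proposes a delay $\delta$ and a controllable transition. Max either accepts this move, or replaces it by a delay $\delta'\le\delta$ and an uncontrollable transition.

**Definition 5.** A **fork** is an urgent location with four unguarded transitions, resetting $\emptyset$, $\{x\}$, $\{y\}$ and $\{x,y\}$. A **random fork** has no owner, and each of its transitions is taken with probability $1/4$. In its presence, the weight of the play is replaced by the expected weight.

A game is **almost non-Zeno** if every run along a cycle of its region graph has weight 0 or at least 1. It is **strictly non-Zeno** if weight 0 does not occur. We will not need regions. In our almost non-Zeno games, either all rates and weights on cycles of the location graph are 0, or each such cycle contains a transition of positive weight.

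We reduce from the halting problem for deterministic two-counter machines started with empty counters [12]. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. The halting state has no instruction. **Throughout, $\mathcal M$ denotes such a machine.**

## 3 Encoding Counter Machines in Equations over Sets

All sets are subsets of $[0,1]$. Besides union and intersection, we use the **reflection** $1-S$ and the **difference**
$$S-T=\{u-v : u\in S,\ v\in T,\ u\ge v\}.$$
They give the sum $S+T=1-((1-S)-T)$, which consists of the sums $u+v\le1$. Constants are closed rational intervals, including points, and the **geometric constants**
$$\Gamma(\alpha,k,p)=\{0\}\cup\bigcup_{n\ge0}2^{-pn}\,[\alpha/k,\ \alpha],$$
for rational $\alpha\in(0,1]$ and integers $k\ge1$, $p\ge4$.

A **system** is a finite family of equations $X_i=\Phi_i(X_1,\dots,X_m)$ built from these operations. They are monotone, so a system has a least and a greatest solution. It is **guarded** if every cyclic dependency between variables passes through a difference. It **tests** $\mathcal M$ if it is guarded and has a variable $Y$ such that, in *every* solution,
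$$Y=[0,1]\iff\mathcal M\text{ does not halt.}$$

**Lemma 6.** *One can compute a system that tests $\mathcal M$.*

*Proof.* Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, with $\infty\pm1=\infty$. For $k\in\{1,2,3\}$, the *token* of kind $k$ at position $c$ is $\tau_k(c)=4^{-k}64^{-c}$, with $\tau_k(\infty)=0$. Put
$$\langle c_1,c_2,c_3\rangle=\tau_1(c_1)+\tau_2(c_2)+\tau_3(c_3).$$
The first two positions hold the counters, and the third counts steps. For finite $c$, the token $\tau_k(c)$ is a unit in the base-4 digit of index $3c+k$. Since no carry can occur, we have the following fact.

(∗) If two sums, each with at most two tokens of each kind, are equal, then for each kind they have the same multiset of finite positions.

Let $\mathsf{ev}$ and $\mathsf{od}$ be the sets of even and of odd numbers, each with $\infty$ added. For $I\in\{\overline{\mathbb N},\mathsf{ev},\mathsf{od},\{0\},\{\infty\}\}$, the set $\tau_k(I)$ is a constant. By taking sums we can express the set $E[\cdots]$ of all codes whose positions satisfy given conditions $c_k\in I$. We also use the constant
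$$D_k=\{\tau_k(m)-\tau_k(m+1):m\in\overline{\mathbb N}\}=\Gamma\!\left(\tfrac{63}{64}4^{-k},1,6\right).$$
With $(I,I')$ ranging over $(\mathsf{ev},\mathsf{od})$ and $(\mathsf{od},\mathsf{ev})$, define
$$\begin{aligned}
\mathsf{inc}_k(S)&=\textstyle\bigcup_{(I,I')}\big((S\cap E[c_k\in I])-D_k\big)\cap E[c_k\in I'],\\
\mathsf{dec}_k(S)&=\textstyle\bigcup_{(I,I')}\big((S\cap E[c_k\in I])+D_k\big)\cap E[c_k\in I'],\\
\mathsf{zero}_k(S)&=S\cap E[c_k=0].
\end{aligned}$$

An element $\langle c'\rangle$ of $\mathsf{inc}_k(S)$ satisfies $\langle c\rangle+\tau_k(m+1)=\langle c'\rangle+\tau_k(m)$ for some $\langle c\rangle\in S$ and some $m$. If $m$ is finite, (∗) gives $c_k=m$ and $c'_k=m+1$, and the other positions agree. If $m=\infty$, then $c=c'$, and the parity conditions force $c_k=\infty$. Conversely, $m=c_k$ is always an admissible choice. Hence $\mathsf{inc}_k$ adds 1 to position $k$ of every code in $S$, and produces nothing else. In the same way, $\mathsf{dec}_k$ discards the codes with $c_k=0$ and subtracts 1 from position $k$ of the others.

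View $\mathcal M$ as a graph whose edges are labelled by $\mathsf{inc}_k$, $\mathsf{dec}_k$ or $\mathsf{zero}_k$, with $k\le2$. For each state $q$, write
$$X_q=I_q\cup\bigcup_{q'\xrightarrow{\ \mathsf{op}\ }q}\mathsf{inc}_3(\mathsf{op}(X_{q'})),$$
where $I_q=\{\langle0,0,0\rangle\}$ if $q$ is initial, and $I_q=\emptyset$ otherwise. In any solution, $X_q$ consists of codes. By induction on $t\in\mathbb N$, it contains $\langle c_1,c_2,t\rangle$ exactly when $\mathcal M$ is in configuration $(q,c_1,c_2)$ after $t$ steps.

Let $r_t=\tau_3(t)=64^{-t-1}$. By (∗), the set
$$T=\{0\}\cup\Big(\big(\textstyle\bigcup_qX_q-E[c_3=\infty]\big)\cap E[c_1=c_2=\infty]\Big)$$
consists of 0 and those $r_t$ for which $\mathcal M$ runs for at least $t$ steps. Let
$$C=\Gamma(1/32,32,6)=\{0\}\cup\bigcup_{t\ge0}[r_t/16,\ 2r_t],\qquad Y=[1/32,1]\cup(T+T+C).$$
Since $0\in T$, the set $Y$ contains everything outside the gaps $(2r_t,4r_t)$, $t\ge1$. If $r_t\in T$, then $r_t+C$ and $2r_t+C$ together cover the gap of index $t$. So $Y=[0,1]$ if $\mathcal M$ does not halt. If $\mathcal M$ halts, then $T$ is finite, and $Y$ misses every gap below the least positive element of $T$. ∎

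A game computes functions rather than sets. For $f:[0,1]\to[0,\infty]$, let
$$N(f)=\{s:f(s)=0\},\qquad Z(f)=\{s: f(s_n)\to0\text{ for some sequence }s_n\to s\},$$
so that $N(f)\subseteq Z(f)$. An operation $\varphi$ on such functions **represents** a set operation $\Phi$ if, for all arguments,
$$\Phi(N(f_1),N(f_2),\dots)\subseteq N(\varphi(f_1,f_2,\dots))\quad\text{and}\quad Z(\varphi(f_1,f_2,\dots))\subseteq\Phi(Z(f_1),Z(f_2),\dots).$$

By monotonicity, this relation is preserved by composition. Union, intersection and reflection are represented by $\min$, $\max$ and $f^\circ(s)=f(1-s)$. A constant is represented by any continuous non-negative function having it as zero set. For an interval $J=[\alpha,\beta]$ we use $e_J(s)=\max\{0,d(\alpha-s),d(s-\beta)\}$, where $d$ is a common denominator of $\alpha$ and $\beta$.

**Lemma 7.** *Take a system that tests $\mathcal M$, and replace each operation by one that represents it. In every $[0,\infty]$-valued solution $(f_X)_X$ of the resulting equations, $f_Y$ vanishes identically if and only if $\mathcal M$ does not halt.*

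*Proof.* The sets $N(f_X)$ form a pre-fixed point of the set equations, and the sets $Z(f_X)$ form a post-fixed point. By the Knaster–Tarski theorem,
$$Y_{\text{least}}\subseteq N(f_Y)\subseteq Z(f_Y)\subseteq Y_{\text{greatest}}.$$
Each outer set is $[0,1]$ exactly when $\mathcal M$ does not halt. ∎

## 4 Turning Equations into Two-Clock Games

We obtain the non-probabilistic results in three steps.

**Step 1:** Generate the geometric constants by means of a difference with one extra inequality.

**Step 2:** Compile the equations into a game with one fork.

**Step 3:** Replace urgency by concurrency, or by a rate.

**Commentaries.** Step 1 cannot be done with plain differences, since they never create endpoints with new denominators. The extra inequality is the one-sided test that non-negative weights provide. Because Lemma 7 holds for every solution, in Step 2 we only have to check that the values satisfy the equations.

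### 4.1 Generating the Geometric Constants

For an affine function $\lambda$ with integer coefficients, the **bounded difference** is
$$S-_\lambda T=\{u-v: u\in S,\ v\in T,\ u\ge v,\ u\ge\lambda(u-v)\}.$$
The case $\lambda=0$ is the plain difference. From now on systems may use bounded differences, which count as differences in the definition of guardedness. They are monotone, so Lemma 7 is unaffected.

**Lemma 8.** *Every geometric constant is a component of the unique solution of a computable guarded system that uses bounded differences and has only intervals as constants.*

The proof is in Appendix A. Together with Lemma 6, it gives a system that tests $\mathcal M$ and has no geometric constants.

The bounded difference is represented by
$$U_\lambda(f,g)(s)=\inf_{0\le v\le1-s}\max\{0,\ f(s+v),\ g(v),\ \lambda(s)-s-v\}.$$
The inclusion for $N$ is immediate. For $Z$, suppose that $s_n\to s$ and $U_\lambda(f,g)(s_n)\to0$. Choose $v_n$ within $1/n$ of optimal, and pass to a subsequence along which $v_n\to v$. Then $s+v\in Z(f)$, $v\in Z(g)$ and $s+v\ge\lambda(s)$, as required.

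We thus obtain a system $\mathcal F$ of functional equations to which Lemma 7 applies. It is built from integer affine functions, variables, binary $\min$ and $\max$, reflection and the operators $U_\lambda$. In any solution over the extended reals, the variables are non-negative. This is because every $e_J$ and every $U_\lambda$-term is non-negative, and the system is guarded.

### 4.2 Compiling the Equations

**Lemma 9.** *One can compute an integer $K$ and a game as in Theorem 1(a), with a location $\mathsf{in}(e)$ for each subexpression $e$ of $\mathcal F$, such that the functions*
$$f_e(s)=\mathsf{Val}(\mathsf{in}(e),(0,s))-K\qquad(0\le s\le1)$$
*form a solution of $\mathcal F$.*

*Proof.* Choose a multiple $K$ of 4 such that $K/4>|a|+|b|$ for every affine function $as+b$ in $\mathcal F$. Each gadget comes with a *mirror copy*, in which the two clocks are exchanged. Its entry $\mathsf{in}'(e)$ expects the valuation $(s,0)$. The whole game will be symmetric, so the two entries have the same value.

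Rates and weights are 0 unless stated. We write $[z=n]$ for a location of Min whose only transition has guard $z=n$ and resets $z$.

*Affine functions.* From $(0,s)$, the sequence $[y=1]\,[x=1]$ spends $1-s$ time units in its first location and $s$ in its second. It ends in $(0,s)$. Giving rate 1 to one of the two locations charges $1-s$ or $s$. Hence $|a|$ copies of this sequence and one weighted transition charge exactly $K+as+b$. The gadget for $as+b$ charges this amount and moves to the goal.

*Variables, minimum and maximum.* The entry of a variable is the entry of its right-hand side. For $\min(e,e')$, Min chooses between two transitions with guard $x=0$, leading to $\mathsf{in}(e)$ and $\mathsf{in}(e')$. For $\max(e,e')$, Max makes this choice.

*Reflection.* The location $[y=1]$ turns $(0,s)$ into $(1-s,0)$. The gadget for $e^\circ$ then enters $\mathsf{in}'(e)$.

*The operator $U_\lambda(e,e')$.* Give each occurrence its own odd number $i\ge1$, shared with its mirror copy. The gadget starts with $[x=2i]$, which produces $(0,2i+s)$. Next, Min takes a transition with guard $x\ge2i\wedge y\le4i+1$ and no reset. She thereby chooses $v\in[0,1-s]$, and reaches the valuation
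$$(2i+v,\ 4i+u),\qquad u=s+v.$$

This transition leads to the fork, which belongs to Max and is common to all gadgets. If Max resets both clocks, the play moves to the goal at cost $K$. His other three transitions lead to locations $d_x$, $d_y$ and $d_\emptyset$ of Min, also common to all gadgets. The location $d_\emptyset$ has rate 1. Gadget $i$ adds one transition to each of them:

| Location | Transition | Followed by | Resulting valuation | Continuation |
|---|---|---|---|---|
| $d_x$ | $x=0\wedge4i\le y\le4i+1$ | $[y=4i+1]\,[x=1]$ | $(0,u)$ | $\mathsf{in}(e)$ |
| $d_y$ | $y=0\wedge2i\le x\le2i+1$ | $[x=2i+1]\,[y=1]$ | $(v,0)$ | $\mathsf{in}'(e')$ |
| $d_\emptyset$ | $y=4i+1\wedge2i\le x\le2i+1$, reset $y$ | $[x=2i+1]$ | $(0,s)$ | charge $K+\lambda(s)-1$, then goal |

No transition of another gadget can be taken. In $d_x$ and $d_y$ no time can pass, and the intervals $[2i,2i+1]$ and $[4i,4i+1]$, for odd $i$, are pairwise disjoint. In $d_\emptyset$, waiting preserves $y-x=2i+s$. The guard of gadget $j$ requires $y-x\in[2j,2j+1]$, and that of its mirror copy requires $x-y\in[2j,2j+1]$.

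The time spent in $d_\emptyset$ is $1-u$. The four choices of Max are therefore worth $K$ plus, respectively, $0$, $f_e(u)$, $f_{e'}(v)$ and $\lambda(s)-u$. By the optimality equation, the entry has value $K+U_\lambda(f_e,f_{e'})(s)$.

The other gadgets satisfy their equations in the same way. Every positive rate or weight lies on an acyclic final part of the game, so all cycles have weight 0. From the valuations considered, the clocks stay bounded and no play is blocked. ∎

**Proof of Theorem 1(a).** Add an initial location of Max, with one transition to $\mathsf{in}(Y)$ that has guard $y\le1$ and resets $x$. Max thus chooses $s\in[0,1]$, and the game has value $K+\sup f_Y$. By Lemma 7, this is at most $K$ exactly when $\mathcal M$ does not halt.

For the Existence Problem, let $S_X$ be the set of $s$ for which Min can guarantee weight at most $K$ from $(\mathsf{in}(X),(0,s))$. These sets form a pre-fixed point of the set equations. Indeed, at a union Min selects a suitable side, at a bounded difference she selects witnesses $u$ and $v$, and she continues with the strategy for the gadget that is entered next. So $S_Y\supseteq Y_{\text{least}}$, and Min can guarantee $K$ if $\mathcal M$ does not halt. If $\mathcal M$ halts she cannot, since the value exceeds $K$. ∎

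**Remark 10.** The fork can be made urgent by a third clock. The three-clock undecidability theorem of [5] therefore holds even if the third clock is only reset on entering one location, and only compared with 0 on leaving it.

### 4.3 Removing Urgency

**Proof of Theorem 1(b).** Take the game above and make all transitions of Min controllable. At each binary choice of Max, make one transition controllable and the other uncontrollable. Both have guard $x=0$, so Max still decides. At the initial location, make the existing transition uncontrollable and add a controllable copy with guard $y=1$. Max can then impose any $s\in[0,1]$.

The fork becomes an ordinary location of rate 0. Its transition to the goal is controllable, and the other three are uncontrollable. Min can reproduce any of her former strategies by proposing delay 0 there. Max can reproduce any of his, either by pre-empting with delay 0 or by accepting the move to the goal, which costs $K$ whatever the delay. Both problems thus have the same answers as before. ∎

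**Proof of Theorem 2.** *(a)* Exchange the owners of all choices, including the fork and the initial location. Let the gadget for $as+b$ charge $K-(as+b)$. In the gadget for $U_\lambda(e,e')$, let $d_x$ continue with $(e')^\circ$ and $d_y$ with $e^\circ$. After $d_\emptyset$, which keeps rate 1, charge $K+s-\lambda(s)$. All weights are non-negative.

Now put $f_e(s)=K-\mathsf{Val}(\mathsf{in}(e),(0,s))$. At the entry of the modified gadget, this function equals
$$\inf_{u-v=s}\max\{0,\ f_{e'}(1-u),\ f_e(1-v),\ \lambda(s)-s-(1-u)\}.$$
Substituting $v'=1-u$, so that $s+v'=1-v$, shows that this is $U_\lambda(f_e,f_{e'})(s)$. Hence the $f_e$ solve $\mathcal F$, and the game has value $K-\sup f_Y$. By Lemma 7, the value is below $K$ if $\mathcal M$ halts, and equals $K$ otherwise.

*(b)* Let $R$ be 1 plus the largest absolute slope of an affine function in $\mathcal F$. In the game of part (a), make the fork a non-urgent location of rate $R$. Replace its transitions by one copy for each gadget. The copies for gadget $i$ are guarded by the square $[2i,2i+1]\times[4i,4i+1]$, and symmetrically for mirror copies. Waiting never leads from one of these squares to another.

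Min has only gained options. So the value is at most $K$, and it is below $K$ if $\mathcal M$ halts. Suppose that $\mathcal M$ does not halt.

Every operation of $\mathcal F$ preserves $R$-Lipschitz functions. For $U_\lambda$, this holds because a change of $s$ by $d$ can be absorbed by moving each of $u$ and $v$ by at most $|d|$. Iterating $\mathcal F$ from the zero functions gives an increasing, bounded, $R$-Lipschitz sequence. It converges uniformly to an $R$-Lipschitz solution $(g_e)$, and $g_Y=0$ by Lemma 7.

Let Max always choose a minimiser in the equations for $(g_e)$. On entering the gadget for $e$ with argument $s$, consider the quantity
$$\text{(weight paid so far)}+K-g_e(s).$$
It equals $K$ at $\mathsf{in}(Y)$. The choices of Max preserve it, and the binary choices of Min cannot decrease it. If Min waits $d$ time units in the former fork, she pays $Rd$, while each of the four terms in the maximum above grows by at most $Rd$. So the quantity never decreases, and every play that reaches the goal has weight at least $K$. The value is therefore $K$. ∎

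## 5 Parabolas in Games with a Random Fork

A random fork adds its branches instead of taking their maximum. A one-sided test is of no direct use here, because slack in one branch can pay for an error in another. We show instead that $s\mapsto s^2$ solves a system of equations. The parallelogram law then gives a two-sided test.

For a rational affine function $\lambda$ and $\mathrm{opt}\in\{\inf,\sup\}$, define
$$C^{\mathrm{opt}}_\lambda(f,g,h)(s)=\lambda(s)+\tfrac14\mathop{\mathrm{opt}}_{0\le v\le1-s}\big(f(s+v)+g(v)+h(s)\big),\qquad M(f,h)=\tfrac14(f+h).$$
A **discounted system** is built from rational affine functions, variables, $\min$, $\max$, reflection, $C$ and $M$, with every cyclic dependency passing through $C$ or $M$.

After substituting away the other dependencies, such a system is a $\frac34$-contraction for the supremum norm, and it preserves continuity. It therefore has exactly one bounded solution, which is continuous. A function is **definable** if it is a component of such a solution.

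**Lemma 11.** *The functions $s^2$ and $-2s^2$ are definable.*

*Proof.* For all $a$, $s$ and $v$,
$$3(s+v)^2-(4v^2+2av)+6as-a^2=12s^2-(v-3s+a)^2.$$
Let $q$ be a rational quadratic with leading coefficient $c\in\{3,4\}$, and let $a\in\{0,\frac12,1\}$. The function $\lambda(s)=q(s)-cs^2+(6as-a^2)/4$ is affine. Put
$$Q_{q,a}=C^{\sup}_\lambda\big(3s^2,\ -(4s^2+2as),\ 4(c-3)s^2\big).$$
By the identity,
$$Q_{q,a}(s)=q(s)-\tfrac14\min_{0\le v\le1-s}(v-3s+a)^2.$$
Thus $Q_{q,a}\le q$, with equality on $[a/3,(1+a)/4]$. These three intervals cover $[0,\frac12]$. As $q^\circ$ also has leading coefficient $c$, we get
$$q=\max_a\max\{Q_{q,a},\ (Q_{q^\circ,a})^\circ\}.$$
Negating everything, and exchanging $\max$ with $\min$ and $\sup$ with $\inf$, gives an identity for $-q$.

Take one variable for each of the eight functions $\pm3s^2$, $\pm4s^2$, $\pm(4s^2+s)$ and $\pm(4s^2+2s)$. Their identities involve only these eight functions and affine functions, so they form a discounted system. By uniqueness, the eight functions are its bounded solution. Finally, $s^2=M(4s^2,0)$ and $-2s^2=M(-4s^2,-4s^2)$. ∎

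**Lemma 12.** *Every geometric constant is the zero set of a non-negative definable function, and a defining system can be computed.*

*Proof.* Let $H(f)=C_0^{\inf}(M(f,-2s^2),s^2,s^2)$. Since $v^2+s^2-\frac12(s+v)^2=\frac12(v-s)^2$,
$$H(f)(s)=\tfrac14\inf_{0\le v\le1-s}\big(\tfrac14f(s+v)+\tfrac12(v-s)^2\big).$$
If $f$ is continuous and non-negative, then so is $H(f)$, and $N(H(f))=\frac12N(f)$.

Let $J=[\alpha/k,\alpha]$, and consider the equation $f=\min\{s,\ e_J,\ H^p(f)\}$. Its bounded solution is the limit of the iterates from 0, so it is non-negative. Its zero set satisfies $N(f)=\{0\}\cup J\cup2^{-p}N(f)$. The only subset of $[0,1]$ with this property is $\Gamma(\alpha,k,p)$. ∎

**Lemma 13.** *Given a discounted system with integer coefficients and bounded solution $(f_e)$, one can compute an integer $K$ and a game as in Theorem 1(c) such that $\mathsf{Val}(\mathsf{in}(e),(0,s))=K+f_e(s)$. Both players have optimal strategies.*

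*Proof.* Choose $K$ as in Lemma 9, and keep the gadgets for affine functions, variables, $\min$, $\max$ and reflection. For $C^{\mathrm{opt}}_\lambda(e,e',e'')$, modify the gadget for $U_\lambda(e,e')$ as follows.

- It begins by charging $K/4+\lambda(s)$. By the choice of $K$, this uses a transition of weight at least 1.
- The number $v$ is chosen by Min if $\mathrm{opt}=\inf$, and by Max otherwise.
- The fork is random, and its transition to the goal has weight 0.
- The location $d_\emptyset$ has rate 0, and its branch continues to $\mathsf{in}(e'')$ with valuation $(0,s)$.

For $M(e,e'')$, use the same gadget with $\lambda=0$ and $e'=0$, and force $v=0$ by the guard $x=2i$.

Every cycle passes through the fork, hence through the initial charge of some gadget, so it has weight at least 1. The fork or the goal is reached within a bounded number of steps, and each visit to the fork ends the play with probability $1/4$. The length of a play therefore has an exponential tail, uniformly over strategies. Moves have bounded cost.

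The functions $K+f_e$ satisfy the optimality equations, because
$$\tfrac K4+\lambda(s)+\tfrac14\big(3K+f_e(u)+f_{e'}(v)+f_{e''}(s)\big)=K+\lambda(s)+\tfrac14\big(f_e(u)+f_{e'}(v)+f_{e''}(s)\big).$$
By continuity, all optima are attained. If Min always picks a minimiser, then the weight paid so far plus $K+f_e(s)$, observed at gadget entries and frozen at the total weight once the goal is reached, is a supermartingale. The tail bound lets us pass to the limit, so the expected weight is at most $K+f_e(s)$. The argument for Max is symmetric. ∎

**Proof of Theorem 1(c).** Start from the system of Lemma 6. Represent its geometric constants by Lemma 12. Represent the difference by $C_0^{\inf}(f,g,0)$, which is justified by the compactness argument used for $U_\lambda$. This gives a discounted system. Iterating from 0, with the functions of Lemma 12 held fixed, shows that the variables coming from Lemma 6 are non-negative. So Lemma 7 applies.

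Multiply all affine functions by a common denominator. This multiplies the solution by the same positive integer. Apply Lemma 13, and let Max choose the initial $s$ as in part (a). The value is $K+\max f_Y$, and Min has an optimal strategy. With threshold $K$, both problems have a positive answer exactly when $\mathcal M$ does not halt. ∎

**Example 14.** Apply the same construction to $\max\{s^2,1-s\}$, and let Min choose the initial $s$. If $d$ is the common denominator, the resulting strictly non-Zeno two-clock game has the irrational value $K+d(3-\sqrt5)/2$.

## A Proof of Lemma 8

We use two instances of the bounded difference:
$$W_k(S)=[0,1]-_{1-(k-1)s}(1-S),\qquad L(S,T)=S-_{2s}T.$$
In the first, put $v=1-w$ with $w\in S$, and $u=s+v$. The conditions $u\le1$ and $u\ge1-(k-1)s$ become $s\le w\le ks$. In the second, $u\ge2(u-v)$ means $v\ge u/2$. Hence
$$W_k(S)=\bigcup_{w\in S}[w/k,\ w],\qquad L(S,T)=\{u-v:u\in S,\ v\in T,\ u/2\le v\le u\}.$$

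Fix $\alpha$, $k$ and $p\ge4$. Let $a_0=\alpha$, $a_1=3\alpha/4$ and $a_{n+2}=a_n/2$. Then $a_{n+1}/a_n\in\{\frac34,\frac23\}$ and $a_{n+2p}=2^{-p}a_n$. With indices modulo $2p$, consider the guarded system
$$A_{i+2}=I_{i+2}\cup\Big(W_2(A_i)\cap L\big(A_i,W_2(A_{i+1})\big)\Big),$$
where $I_0=\{0,a_0\}$, $I_1=\{0,a_1\}$, and $I_i=\{0\}$ otherwise. We claim that every solution satisfies
$$A_i=\{0\}\cup\{a_n:n\equiv i\pmod{2p}\}.\tag{1}$$
This proves the lemma, since then $\Gamma(\alpha,k,p)=W_k(A_0)$.

Suppose that $a_n\in A_i$ and $a_{n+1}\in A_{i+1}$. Then $a_n/2$ lies in both $W_2(A_i)$ and $W_2(A_{i+1})$. Taking $u=a_n$ and $v=a_n/2$ shows that $a_{n+2}\in A_{i+2}$. By induction, this gives the inclusion $\supseteq$ in (1).

Call an element of $A_i$ *genuine* if it lies in the right-hand side of (1), and *spurious* otherwise. Assume that spurious elements exist, and let $\sigma>0$ be their supremum over all $i$. Consider any spurious $s\in A_{i+2}$ with $s>\sigma/2$. There are $u\in A_i$, $\rho\in A_{i+1}$ and $v$ such that
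$$s=u-v,\qquad u/2\le v\le u,\qquad\rho/2\le v\le\rho.$$
As $u\ge2s>\sigma$, the element $u$ is genuine, say $u=a_n$. Call it the *parent* of $s$. We have $u/2\le\rho\le2u$, and there are two cases.

- If $\rho$ is genuine, then $\rho=a_{n+1}$, because $p\ge4$. So $v\le3u/4$ and $s\ge u/4$.
- If $\rho$ is spurious, then $u/2\le\rho\le\sigma<2s$, so again $s\ge u/4$.

Moreover $s\ne u/2$, because $u/2=a_{n+2}$ is genuine in $A_{i+2}$. Thus
$$u/4\le s<u/2.\tag{2}$$

Since $s\in W_2(A_i)$, there is $w\in A_i$ with $s\le w\le2s$. By (2), $w$ lies in $[u/4,u)$, which contains no genuine element of $A_i$. So $w$ is spurious and exceeds $\sigma/2$, and the argument above applies to it.

Its parent $u'\in A_{i-2}$ satisfies $2w<u'\le4w$, hence $u/2<u'<4u$. Every positive genuine element of $A_{i-2}$ has the form $2u\cdot2^{pj}$ with $j\in\mathbb Z$, so $u'=2u$. Repeating the argument produces parents $2u,4u,8u,\dots$, all in $[0,1]$. This is impossible, and (1) follows. ∎
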